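# On the second projection in extragradient methods with two step sizes for weak Minty variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subgradient extragradient method replaces the second projection of Korpelevich's method by a projection onto a half-space, normally to save work. We show that this replacement also changes which problems can be solved, in a way that depends on the ratio $\beta$ of the two step sizes. The operators are Lipschitz continuous and satisfy a weak Minty condition with parameter $\rho$.

For an adaptive Mann-type half-space method, we prove strong convergence in real Hilbert spaces under a demiclosed form of this condition and one explicit inequality between the parameters. If the inequality is strictly reversed, the method can diverge in the plane.

If both projections are onto the feasible set, no constant parameters guarantee global convergence for any $\rho>0$. For $\beta\neq2$, that method can fail from almost every feasible point, even for an affine operator on an ellipsoid with a unique, nondegenerate solution. The ratio $\beta=2$ is exceptional: in finite dimensions, with a suitable step size and relaxation and small $\rho$, the method converges locally and linearly to every nondegenerate weak Minty solution.

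## 1 Introduction and preliminaries

The aim of this paper is to find out what the half-space contributes to an extragradient method with two step sizes. We consider the variational inequality problem

$$\text{find } x^*\in C \text{ such that } \langle Mx^*,x-x^*\rangle\ge0,\quad \forall x\in C. \tag{VIP}$$

Here $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $M:\mathcal H\to\mathcal H$ is $L$-Lipschitz continuous. We write $\mathrm{VI}(C,M)$ for the solution set and $N_C$ for the normal cone, and we put

$$\Gamma=\{(x,w): x\in C,\ w\in Mx+N_C(x)\}.$$

The set $\Gamma$ is closed, and $x$ solves (VIP) exactly when $(x,0)\in\Gamma$. We use the following notions, where $\rho\ge0$.

- $M$ is *pseudomonotone* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$ for all $x,y\in\mathcal H$.
- $M+N_C$ is *$\rho$-cohypomonotone* if $\langle w-w',x-x'\rangle\ge-\rho\|w-w'\|^2$ for all $(x,w),(x',w')\in\Gamma$.
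- $p\in C$ is a *weak Minty point* if $\langle w,x-p\rangle\ge-\rho\|w\|^2$ for all $(x,w)\in\Gamma$. These points form a closed convex set $S_\rho$.

The method of Korpelevich (1976) projects twice onto $C$. Censor et al. (2011) replaced the second projection by one onto a half-space containing $C$. Tan et al. (2021) multiplied the second step size by a factor $\beta$. They proved strong convergence for pseudomonotone problems when $0<\beta<2/(1+\mu)$, where $\mu$ is the tolerance of the step size rule. In their analysis the half-space only saves work, since their basic estimate also holds for the projection onto $C$.

Two step sizes have also been used for another purpose. Diakonikolas et al. (2021) showed that a shorter second step solves unconstrained weak Minty problems with small $\rho L$. Pethick et al. (2022) treated constraints for $\rho<1/(2L)$ by passing to a forward-backward-forward update, and Alacaoglu et al. (2024) reached $\rho<1/L$ with inner iterations. In the unified study of Tran-Dinh and Nguyen-Trung (2024), the method with two projections is still analysed under monotonicity. This suggests the following question.

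*For which ratios $\beta$ does the scheme of Tan et al. solve constrained weak Minty problems, and does the answer change if the half-space is replaced by $C$?*

Our answers are as follows.

1. Under Conditions (C1)–(C3) below, the half-space method converges strongly whenever inequality (2.5) holds. It can diverge when (2.5) is strictly reversed.
2. With two projections onto $C$ and $\beta=2$, nondegenerate weak Minty solutions in finite dimensions are locally attracting, provided that $\rho$, the step size and the relaxation satisfy (2.8).
3. For every $\beta\ne2$ and every $\rho>0$, this local statement is false.
4. For $\beta=2$ and every $\rho>0$, the method with two projections can cycle away from the solution.

Below, $P_C$ is the metric projection, and $\to$ and $\rightharpoonup$ denote strong and weak convergence. Replacing $M$ by $\lambda M$ changes a step size $\lambda$ to $1$, $L$ to $\lambda L$, and $\rho$ to $\rho/\lambda$. We refer to this as *normalizing* $\lambda=1$. We need one lemma on sequences.

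**Lemma 1.1** (Saejung and Yotkaew 2012) *Let $a_n\ge0$, $s_n\in\mathbb R$ and $\tau_n\in(0,1)$ satisfy $\sum\tau_n=\infty$ and $a_{n+1}\le(1-\tau_n)a_n+\tau_ns_n$. Suppose that $\limsup_k s_{n_k}\le0$ along every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

## 2 Main results

We treat the two choices of the second projection in turn.

### 2.1 The second projection onto a half-space

We impose the following conditions.

(C1) $C$ is nonempty, closed and convex, $M$ is $L$-Lipschitz continuous on $\mathcal H$, and $\mathrm{VI}(C,M)\neq\emptyset$.

(C2) If $(z_k,w_k)\in\Gamma$, $z_k\rightharpoonup z$ and $w_k\to0$, then $z\in S_\rho$.

(C3) $\tau_n\in(0,1)$, $\tau_n\to0$, $\sum\tau_n=\infty$, $\epsilon_n>0$ and $\epsilon_n/\tau_n\to0$. Moreover, $0<\sigma_n\le1-\tau_n$ and $\liminf\sigma_n>0$. We put $\sigma=\limsup\sigma_n$.

Constant sequences in (C2) give $\mathrm{VI}(C,M)\subset S_\rho$. The condition covers three standard settings.

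**Lemma 2.1** *Under (C1), Condition (C2) holds in each of the following cases:*

*(a) $\dim\mathcal H<\infty$ and $\mathrm{VI}(C,M)\subset S_\rho$;*

*(b) $M+N_C$ is $\rho$-cohypomonotone;*

*(c) $\rho=0$, and $M$ is pseudomonotone on $\mathcal H$ and sequentially weakly continuous on $C$.*

*Proof* In all cases $z\in C$. Case (a) follows from the closedness of $\Gamma$. In case (b), pass to the limit in $\langle w-w_k,x-z_k\rangle\ge-\rho\|w-w_k\|^2$.

For (c) we follow Vuong (2018). It suffices to show that $\langle Mx,x-z\rangle\ge0$ for $x\in C$, because adding an element of $N_C(x)$ to $Mx$ cannot decrease this product. If $Mz=0$, this follows from pseudomonotonicity. Otherwise $\liminf\|Mz_k\|>0$. Put

$$\delta_k=\langle w_k,z_k-x\rangle,\qquad x_k=x+\delta_kMz_k/\|Mz_k\|^2.$$

Then $x_k\to x$ and $\langle Mz_k,x_k-z_k\rangle\ge0$. Hence $\langle Mx_k,x_k-z_k\rangle\ge0$, and we let $k\to\infty$. □

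The following scheme is Algorithm 2.1 of Tan et al. (2021), without its stopping test and without its restriction on $\beta$.

---

**Algorithm 2.1**

**Initialization:** Fix $\phi\ge0$, $\lambda_1>0$, $\beta>0$, $\mu\in(0,1)$, a summable sequence $\xi_n\ge0$, and $x_0,x_1\in\mathcal H$.

**Step 1.** Put $u_n=x_n+\phi_n(x_n-x_{n-1})$, where $\phi_n=\min\{\phi,\epsilon_n/\|x_n-x_{n-1}\|\}$.

**Step 2.** Put $v_n=P_C(u_n-\lambda_nMu_n)$.

**Step 3.** Put $q_n=P_{T_n}(u_n-\beta\lambda_nMv_n)$, where
$$T_n=\{x:\langle u_n-\lambda_nMu_n-v_n,x-v_n\rangle\le0\}.$$

**Step 4.** Put $x_{n+1}=(1-\tau_n-\sigma_n)u_n+\sigma_nq_n$ and

$$\lambda_{n+1}=\min\left\{\mu\frac{\|u_n-v_n\|^2+\|q_n-v_n\|^2}{2\langle Mu_n-Mv_n,q_n-v_n\rangle},\ \lambda_n+\xi_n\right\}. \tag{2.1}$$

A quotient with a nonpositive denominator is read as $+\infty$.

---

The first entry in (2.1) is at least $\mu/L$, and $\lambda_{n+1}\le\lambda_n+\xi_n$. Hence $\lambda_n$ converges to some $\lambda\ge\min\{\lambda_1,\mu/L\}$. With $\mu_n=\mu\lambda_n/\lambda_{n+1}$, we have $\mu_n\to\mu$ and

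$$2\lambda_n\langle Mu_n-Mv_n,q_n-v_n\rangle\le\mu_n\left(\|u_n-v_n\|^2+\|q_n-v_n\|^2\right). \tag{2.2}$$

Consider the polynomial

$$\chi(s)=2\beta(1-\mu)s^2-2(1+\beta-\beta\mu)s+2-\beta\mu.$$

Since $\chi(1)=-\beta\mu<0$, it has roots $\kappa<1<\kappa'$. Their sum is positive, so $|\kappa|<\kappa'$. Explicitly,

$$\kappa=\frac{2-\beta\mu}{1+\beta-\beta\mu+\sqrt{(1-\beta)^2+\beta\mu(2-\beta\mu)}}. \tag{2.3}$$

When $\mu_n<1$, let $\kappa_n$ and $\kappa_n'$ be the roots obtained with $\mu_n$ in place of $\mu$.

The next lemma explains the role of the half-space. It shows that the second step moves along an exact element of $(M+N_C)v_n$.

**Lemma 2.2** *Put $y_n=u_n-q_n$ and $w_n=y_n/(\beta\lambda_n)$. Then $(v_n,w_n)\in\Gamma$. If $\mu_n<1$, then*

$$\langle y_n,u_n-v_n\rangle\ge\kappa_n\|y_n\|^2,\qquad\|u_n-v_n\|\le\kappa_n'\|y_n\|.$$

*Proof* Write $y=y_n$, $d=u_n-v_n$, $z=q_n-v_n=d-y$ and $a=d-\lambda_nMu_n$. Step 2 gives $a\in N_C(v_n)$. Step 3 gives a number $t\ge0$ with

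$$y=\beta\lambda_nMv_n+ta,\qquad\langle a,z\rangle\le0,\qquad t\langle a,z\rangle=0.$$

This proves the first claim. It also gives $\langle y,z\rangle=\beta\lambda_n\langle Mv_n,z\rangle$ and $\langle d,z\rangle\le\lambda_n\langle Mu_n,z\rangle$. By (2.2),

$$2\langle\beta d-y,z\rangle\le2\beta\lambda_n\langle Mu_n-Mv_n,z\rangle\le\beta\mu_n(\|d\|^2+\|z\|^2).$$

Substituting $z=d-y$, we obtain

$$2\beta(1-\mu_n)\|d\|^2-2(1+\beta-\beta\mu_n)\langle d,y\rangle+(2-\beta\mu_n)\|y\|^2\le0. \tag{2.4}$$

This says that $\langle d-\kappa_ny,d-\kappa_n'y\rangle\le0$. Thus $d$ lies in the ball with diameter $[\kappa_ny,\kappa_n'y]$, and both estimates follow. □

**Theorem 2.1** *Suppose that (C1)–(C3) hold and that $\lambda=\lim\lambda_n$ satisfies*

$$\frac\sigma2+\frac{\rho}{\beta\lambda}<\kappa. \tag{2.5}$$

*Then the sequence $\{x_n\}$ of Algorithm 2.1 converges strongly to the solution of (VIP) of least norm. In particular, it suffices that (2.5) holds with $\min\{\lambda_1,\mu/L\}$ in place of $\lambda$.*

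*Proof* Let $p\in S_\rho$. For large $n$, Lemma 2.2 gives

$$\langle y_n,u_n-p\rangle=\langle y_n,u_n-v_n\rangle+\beta\lambda_n\langle w_n,v_n-p\rangle\ge\Big(\kappa_n-\frac{\rho}{\beta\lambda_n}\Big)\|y_n\|^2.$$

Put $\sigma_n'=\sigma_n/(1-\tau_n)$ and $g_n=u_n-\sigma_n'y_n$, so that $x_{n+1}=(1-\tau_n)g_n$. By (2.5) and (C3), there are $c>0$ and $n_0$ such that, for $n\ge n_0$,

$$\begin{aligned}\|g_n-p\|^2&\le\|u_n-p\|^2-2\sigma_n'\Big(\kappa_n-\frac{\rho}{\beta\lambda_n}-\frac{\sigma_n'}2\Big)\|y_n\|^2\\&\le\|u_n-p\|^2-c\|y_n\|^2.\end{aligned} \tag{2.6}$$

Now take $p=P_{S_\rho}(0)$. For large $n$ we have $\|u_n-x_n\|\le\epsilon_n\le\tau_n$, and therefore

$$\|x_{n+1}-p\|\le(1-\tau_n)\|x_n-p\|+\tau_n(1+\|p\|).$$

Hence $\{x_n\}$ is bounded. With $a_n=\|x_n-p\|^2$, it follows that $\|u_n-p\|^2\le a_n+K\epsilon_n$ for some constant $K$. Since $x_{n+1}-p=(1-\tau_n)(g_n-p)-\tau_np$, we get

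$$\begin{aligned}a_{n+1}&\le(1-\tau_n)\|g_n-p\|^2+2\tau_n\langle p,p-x_{n+1}\rangle\\&\le(1-\tau_n)a_n+\tau_ns_n-c(1-\tau_n)\|y_n\|^2,\end{aligned} \tag{2.7}$$

where $s_n=K\epsilon_n/\tau_n+2\langle p,p-x_{n+1}\rangle$ is bounded.

Suppose that $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then (2.7) gives $y_{n_k}\to0$. By Lemma 2.2, $w_{n_k}\to0$ and $x_{n_k+1}-v_{n_k}\to0$. By (C2), each weak cluster point $z$ of $\{x_{n_k+1}\}$ lies in $S_\rho$, and so satisfies $\langle p,p-z\rangle\le0$. Thus $\limsup_ks_{n_k}\le0$, and Lemma 1.1 gives $x_n\to p$.

Using (2.7) again, we find $y_n\to0$. Hence $(v_n,w_n)\to(p,0)$, and $p$ solves (VIP). It has least norm because $\mathrm{VI}(C,M)\subset S_\rho$. □

We next show that (2.5) cannot be improved, apart from the case of equality.

**Theorem 2.2** *Let $\mu\in(0,1)$, $\beta,\lambda>0$, $\sigma\in(0,1]$ and $\rho\ge0$ satisfy $\sigma/2+\rho/(\beta\lambda)>\kappa$. Then there is $\bar\tau>0$ with the following property.*

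*Take $\lambda_1=\lambda$, $\xi_n=0$, $\sigma_n=\sigma(1-\tau_n)$, any $\phi\ge0$, and any $\{\tau_n\}$, $\{\epsilon_n\}$ satisfying (C3) with $\tau_n\le\bar\tau$. There are a problem on $C=\mathbb R^2$ satisfying (C1) for some $L$ and (C2), and starting points, for which Algorithm 2.1 gives $\lambda_n\equiv\lambda$ and $\|x_n\|\to\infty$. If $\rho=0$, the operator is pseudomonotone.*

*Proof* Normalize $\lambda=1$ and identify $\mathbb R^2$ with $\mathbb C$. Choose $s$ with $\max\{\kappa,0\}<s<\min\{1,\sigma/2+\rho/\beta\}$ such that

$$r=\frac{(1+2\rho)s^2}{2\sigma(\sigma/2+\rho/\beta-s)}$$

is not an integer. This is possible because $r$ is continuous and strictly increasing in $s$. Note that $\chi(s)<0$.

For real $t$, put $f(t)=it/(1-i\rho t)$. Then $\operatorname{Re}f=-\rho|f|^2$ and $f(t)=it-\rho t^2+O(t^3)$. For $\varepsilon>0$, put

$$f_1=f(s\beta\varepsilon),\qquad f_2=f(\varepsilon),\qquad m=1-\sigma\beta f_2(1-f_1).$$

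As $\varepsilon\to0$,

$$|m|^2=1+2\sigma\beta^2(\sigma/2+\rho/\beta-s)\varepsilon^2+O(\varepsilon^3),$$

$$|1-f_1|^2=1+(1+2\rho)s^2\beta^2\varepsilon^2+O(\varepsilon^3),\qquad\frac{f_1}{\beta f_2(1-f_1)}\to s.$$

We can therefore fix $\varepsilon$ so that two properties hold.

- The numbers $\gamma=\log|m|$ and $\alpha=\log|1-f_1|$ are positive, and $j\gamma<\alpha<(j+1)\gamma$, where $j=\lfloor r\rfloor$.
- Inequality (2.4) holds with $\mu_n=\mu$, $d=f_1u$ and $y=\beta f_2(1-f_1)u$, for every $u\in\mathbb C$.

Choose $\delta\in(0,\gamma)$ with $j(\gamma+\delta)<\alpha<(j+1)(\gamma-\delta)$, and put $\bar\tau=1-e^{-\delta/2}$. Starting from $x_0=x_1$, define $u_n$ by Step 1 and set

$$v_n=(1-f_1)u_n,\qquad x_{n+1}=(1-\tau_n)mu_n.$$

We have $|u_n-x_n|\le\sup_k\epsilon_k$. So if $|x_1|$ is large enough, induction gives

$$\gamma-\delta\le\log|u_{n+1}|-\log|u_n|\le\gamma+\delta,\quad\forall n\ge1.$$

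Thus $|x_n|\to\infty$. Moreover, $\log|v_n|=\log|u_n|+\alpha$ lies between $\log|u_{n+j}|$ and $\log|u_{n+j+1}|$. Its distance from $\Lambda=\{\log|u_k|:k\ge1\}$ is at least some $\delta'>0$ independent of $n$. Define

$$\psi(t)=\varepsilon\big(s\beta+(1-s\beta)\min\{1,\operatorname{dist}(t,\Lambda)/\delta'\}\big),$$

$$Mx=f(\psi(\log|x|))\,x,\qquad M0=0.$$

Since $f\circ\psi$ is bounded and Lipschitz continuous, $M$ is Lipschitz continuous. Since $\psi>0$, its only zero is $0$. Also $\langle Mx,x\rangle=-\rho|Mx|^2$. Thus (C1) and (C2) hold. If $\rho=0$, then $M$ is a positive function times the monotone map $x\mapsto ix$, so it is pseudomonotone.

By construction, $Mu_n=f_1u_n$ and $Mv_n=f_2v_n$. Since $C=\mathbb R^2$, the vector $a$ in the proof of Lemma 2.2 vanishes, and (2.4) is equivalent to (2.2). The second property above therefore shows that (2.1) keeps $\lambda_n=1$. Hence our sequences are those of Algorithm 2.1. □

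**Remark 2.1** Inequality (2.5) reads $\rho<\lambda(\beta\kappa-\sigma\beta/2)$. Direct substitution gives

$$\beta\,\chi\Big(\frac1{\beta(1+\mu)}\Big)=-\mu\Big(\beta-\frac2{1+\mu}\Big)^2.$$

Hence $\beta\kappa\le1/(1+\mu)$, with equality exactly at $\beta=2/(1+\mu)$, the endpoint excluded by Tan et al. (2021). For this ratio and $\lambda_1\ge\mu/L$, Theorem 2.1 applies whenever $\rho L<\mu(1-\sigma)/(1+\mu)$. Suitable $\mu$ and $\sigma$ therefore cover every $\rho<1/(2L)$.

### 2.2 The second projection onto the feasible set

We now put $C$ in place of $T_n$ and keep the parameters constant.

---

**Algorithm 2.2**

**Initialization:** Fix $\lambda>0$, $\beta>0$, $\sigma\in(0,1]$ and $x_1\in\mathcal H$.

**Iterative Steps:** Put $x_{n+1}=Gx_n$, where

$$v(x)=P_C(x-\lambda Mx),\quad q(x)=P_C\big(x-\beta\lambda Mv(x)\big),\quad Gx=(1-\sigma)x+\sigma q(x).$$

---

Korpelevich's method is the case $\beta=\sigma=1$. We call a solution $p$ *nondegenerate* if it satisfies the following condition.

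(C4) $\mathcal H$ is finite-dimensional and $M$ is $C^1$ near $p$. Near $p$, the set $C$ is given by convex $C^2$ constraints $h_1\le0,\dots,h_l\le0$. They are active at $p$ and have linearly independent gradients there, and $Mp+\sum\nu_i\nabla h_i(p)=0$ with all $\nu_i>0$. On $E=\{\nabla h_1(p),\dots,\nabla h_l(p)\}^\perp$, define

$$F=P_EM'(p)|_E,\qquad D=P_E\sum\nu_i\nabla^2h_i(p)|_E,\qquad A=F+D.$$

The operator $A$ is invertible.

Note that $\|F\|\le L$, and that $D$ is symmetric and positive semidefinite.

**Lemma 2.3** *Let $\lambda=1$ and let (C4) hold. Put*

$$J=(I+D)^{-1},\qquad R=I+D-F=I+2D-A,\qquad W=(I+\beta D)^{-1}RJA.$$

*Then $Gp=p$ and $G$ is $C^1$ near $p$. The derivative $G'(p)$ leaves $E$ invariant. It equals $I-\sigma\beta W$ on $E$ and induces $(1-\sigma)I$ on $\mathcal H/E$.*

*Proof* Fix $t>0$. The system $x+\sum\omega_i\nabla h_i(x)=y$, $h_i(x)=0$ has the solution $(x,\omega)=(p,t\nu)$ at $y=p-tMp$. Its Jacobian with respect to $(x,\omega)$ is invertible there. The implicit function theorem gives a $C^1$ solution for nearby $y$. Its multipliers remain positive, so $x=P_C(y)$. Differentiation gives

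$$P_C'(p-tMp)=(I+tD)^{-1}P_E.$$

Hence $v'(p)$ and $q'(p)$ take values in $E$. On $E$ we have $v'(p)=J(I-F)=I-JA$ and

$$q'(p)=(I+\beta D)^{-1}\big(I-\beta F(I-JA)\big)=I-\beta(I+\beta D)^{-1}(I-FJ)A.$$

Since $I-FJ=RJ$, the claims follow. □

For $\beta=2$ we have the identity $I+\beta D=R+A$. It leads to a stability condition that does not involve the curvature $D$.

**Theorem 2.3** *Suppose that (C1) holds and that $p\in S_\rho$ is a nondegenerate solution. Let $\beta=2$ and*

$$\lambda L<1,\qquad\sigma+\frac{49\rho}{\lambda}<\frac1{1+\lambda L}. \tag{2.8}$$

*Then Algorithm 2.2 converges R-linearly to $p$ from every point in some neighbourhood of $p$.*

*Proof* Normalize $\lambda=1$. Given $e\in E$, take a curve $x(t)=p+te+o(t)$ on which all $h_i$ vanish. Choose numbers $b_i$ such that

$$\Big(M'(p)+\sum\nu_i\nabla^2h_i(p)\Big)e+\sum b_i\nabla h_i(p)=Ae.$$

Then

$$w(t)=Mx(t)+\sum(\nu_i+tb_i)\nabla h_i(x(t))=tAe+o(t),$$

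and $(x(t),w(t))\in\Gamma$ for small $t$. Since $p\in S_\rho$, we obtain $\langle Ae,e\rangle\ge-\rho\|Ae\|^2$. On the complexification of $E$, this becomes

$$\operatorname{Re}\langle Ax,x\rangle\ge-\rho\|Ax\|^2. \tag{2.9}$$

Put $B=J^{1/2}FJ^{1/2}$. Then $\|B\|\le L<1$ and $R^{-1}=J^{1/2}(I-B)^{-1}J^{1/2}$. For every $z$,

$$(1+L)\operatorname{Re}\langle z,z-Bz\rangle-\|z-Bz\|^2=L\|z\|^2+(1-L)\operatorname{Re}\langle z,Bz\rangle-\|Bz\|^2\ge0.$$

It follows that

$$\operatorname{Re}\langle R^{-1}y,y\rangle\ge\frac{\langle Jy,y\rangle}{1+L},\quad\forall y. \tag{2.10}$$

Let $Wx=\theta x$ with $x\ne0$. Since $W$ is invertible, $\theta\ne0$. Put $y=Ax\neq0$ and $w=Jy$. Then

$$Rw=\theta(I+2D)x=\theta(Rx+y), \tag{2.11}$$

so $\theta^{-1}Jy=x+R^{-1}y$. Taking the inner product with $y$ and using (2.9) and (2.10), we find

$$\operatorname{Re}(\theta^{-1})\ge\frac1{1+L}-\rho\,\frac{\|y\|^2}{\langle Jy,y\rangle}. \tag{2.12}$$

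Suppose that $\operatorname{Re}(\theta^{-1})\le\sigma$. Since $\sigma\le1$, this gives $|1-2\theta|\ge1$. Substituting $Rw=y-Fw$ and $Dx=y-Fx$ into (2.11) yields

$$(1-2\theta)y=Fw+(I-2F)\theta x.$$

Also $\|\theta x\|=\|(I+2D)^{-1}Rw\|\le2\|w\|$. Hence $\|y\|\le7\|w\|$, and so $\|y\|^2\le49\langle Jy,y\rangle$. Now (2.12) and (2.8) give $\operatorname{Re}(\theta^{-1})>\sigma$, a contradiction.

Thus every eigenvalue $\theta$ of $W$ satisfies $\operatorname{Re}(\theta^{-1})>\sigma$, which means $|1-2\sigma\theta|<1$. By Lemma 2.3, $G'(p)$ has spectral radius less than one. Hence $G$ is a contraction near $p$ in a suitable norm. □

Both of our counterexamples use the following family of thin ellipsoids.

**Lemma 2.4** *Let $0<\eta\le\sqrt\rho$, and let $Q$ be symmetric and positive definite on $\mathbb R^4$. Let $A:\mathbb R^4\to\mathbb R^4$ be Lipschitz continuous, with $A0=0$ and $\langle Az,z\rangle\ge0$ for all $z$. On $\mathbb R\times\mathbb R^4$, put*

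$$C=\{(t,z):(1+t/\eta)^2+\langle Qz,z\rangle\le1\},\qquad M(t,z)=(-1/\eta,\ Az-Qz).$$

*Then $\mathrm{VI}(C,M)=\{0\}\subset S_\rho$. In particular, (C1) and (C2) hold.*

*Proof* Let $x=(t,z)\in C$ and $c=1+t/\eta\in[-1,1]$. The normal vectors at $x$ are $s(c/\eta,Qz)$ with $s\ge0$, where $s=0$ at interior points. So $(x,w)\in\Gamma$ means

$$w=\big((sc-1)/\eta,\ Az+(s-1)Qz\big).$$

At both boundary and interior points,

$$\langle w,x\rangle\ge(sc-1)(c-1)+(s-1)(1-c^2)=(1-c)(s-c). \tag{2.13}$$

If the right side is negative, then $0\le s<c<1$, and both $1-c$ and $c-s$ are at most $1-sc$. In that case

$$\langle w,x\rangle\ge-(1-sc)^2\ge-\eta^2\|w\|^2.$$

Hence $0\in S_\rho$. The point $0$ is a solution, with $s=1$. Conversely, $w=0$ implies $sc=1$. Then (2.13) forces $c=1$, that is, $x=0$. □

**Theorem 2.4** *Let $\rho,L,\lambda,\beta>0$ with $\beta\ne2$. There are an ellipsoid $C\subset\mathbb R^5$ and an affine $L$-Lipschitz operator $M$ with the following properties.*

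*(a) The only solution of (VIP) is $0$. It is nondegenerate and belongs to $S_\rho$.*

*(b) Let $\sigma\in(0,1]$, and let $\tau_n\in[0,1)$ tend to zero. For almost every $x_1\in C$, the sequence $x_{n+1}=(1-\tau_n)Gx_n$ does not converge to $0$.*

The choice $\tau_n=0$ in (b) is Algorithm 2.2. Positive $\tau_n$ add the Mann-type step of Algorithm 2.1, which here pulls towards the solution itself.

*Proof* Normalize $\lambda=1$ and identify $\mathbb R^4$ with $\mathbb C^2$. In Lemma 2.4, take $\eta$ so small that also $3\eta^2<\min\{1,\beta\}$, and put

$$Q=\delta\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad A=\begin{pmatrix}i\omega&0\\0&i\delta\end{pmatrix},\qquad0<|\omega|\le\delta,\quad\omega\in\mathbb R.$$

Then $M$ is $4\delta$-Lipschitz continuous. Condition (C4) holds with $E=\{0\}\times\mathbb C^2$, $D=Q$ and this $A$, which proves (a).

Write $W=BA$, where $B=(I+\beta Q)^{-1}R(I+Q)^{-1}$. Fix $\delta\le L/4$ so small that $\|B-I\|<1$ and $\|\beta W\|<1$ for all $|\omega|\le\delta$. In particular, $G'(0)$ is invertible on $E$.

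*We first choose $\omega$ so that the solution is unstable.* At $\omega=0$, the complex matrix $W$ has the eigenvalues $0$ and $i\delta B_{22}\ne0$. Since $\det W=-\omega\delta\det B$, its small eigenvalue is

$$\theta=\frac{i\omega}{b}+o(\omega),\qquad b=(B^{-1})_{11}\big|_{\omega=0}.$$

At $\omega=0$, the first row and first column of $Q$ agree with those of $(R-I)/2$. Therefore

$$\begin{aligned}b&=\tfrac14\Big[(I+R)R^{-1}\big((2-\beta)I+\beta R\big)\Big]_{11}\\&=\tfrac14\Big[(2-\beta)(R^{-1})_{11}+2+\beta R_{11}\Big].\end{aligned}$$

Here $R_{11}=1+4\delta$ is real, whereas

$$(R^{-1})_{11}=\Big(1+4\delta-\frac{4\delta^2}{1+4\delta-i\delta}\Big)^{-1}$$

is not. As $\beta\ne2$, we have $\operatorname{Im}b\ne0$. Since $\operatorname{Re}\theta=\omega\operatorname{Im}b/|b|^2+o(\omega)$, we can fix a small $\omega\neq0$ with $\operatorname{Re}\theta<0$. Then $|1-\sigma\beta\theta|>1$ for every $\sigma\in(0,1]$.

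*We now prove (b).* Let $U=\{(t,z):t>-3\eta\}$, an open convex set containing $C$. For $x\in U$, the points $x-Mx$ and $x-\beta Mv(x)$ have positive first coordinate, so they lie outside $C$. There $P_C$ is real analytic, by the analytic implicit function theorem. Hence each $G_n=(1-\tau_n)G$ is an analytic self-map of $U$ that fixes $0$.

Split $\mathbb R^5=E^+\oplus E^-$ according to the eigenvalues of $G'(0)$ of modulus greater than one and at most one. Then $\dim E^+\ge2$. There are norms on these subspaces and numbers $1<a_1<a_2$ such that

$$\|G'(0)y^+\|\ge a_2\|y^+\|,\qquad\|G'(0)y^-\|\le a_1\|y^-\|.$$

Let $\mathcal K=\{y:\|y^+\|>\|y^-\|\}$. For $x$ near $0$ and large $n$, the derivative $G_n'(x)$ is close to $G'(0)$. So there are a closed ball $V$ about $0$ and an index $n_1$ with the following property. If $n\ge n_1$, $x,x'\in V$ and $x-x'\in\mathcal K$, then

$$G_nx-G_nx'\in\mathcal K,\qquad\|(G_nx-G_nx')^+\|\ge a_1\|(x-x')^+\|.$$

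For $j\ge n_1$, let $Z_j$ be the closed set of $x_1\in C$ such that $x_n\in V$ for all $n\ge j$. Put $\Phi=G_{j-1}\circ\dots\circ G_1$. Since $V$ is bounded, $\Phi x-\Phi x'\notin\mathcal K$ for all $x,x'\in Z_j$.

Let $x$ be a Lebesgue density point of $Z_j$. Every direction is a limit of directions from $x$ to points of $Z_j$ tending to $x$. Hence the range of $\Phi'(x)$ misses the open cone $\mathcal K$. It therefore meets $E^+$ only in $0$, and $\operatorname{rank}\Phi'(x)\le3$.

If $Z_j$ had positive measure, all $4\times4$ minors of $\Phi'$ would vanish on $U$ by analyticity. But $\Phi'(0)$ is a positive multiple of $G'(0)^{j-1}$, which is invertible on the four-dimensional space $E$. Thus every $Z_j$ is a null set. Each orbit that starts in $C$ and converges to $0$ starts in some $Z_j$, so (b) follows. □

It remains to decide whether Theorem 2.3 has a global counterpart. It does not.

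**Theorem 2.5** *Let $\rho,L,\lambda>0$, $\sigma\in(0,1]$ and $\beta=2$. There are an ellipsoid $C\subset\mathbb R^5$ and an $L$-Lipschitz operator $M$ with $\mathrm{VI}(C,M)=\{0\}\subset S_\rho$, for which Algorithm 2.2 has a nonconstant periodic orbit in $C$.*

*Proof* Normalize $\lambda=1$ and write $\mathbb R^4=\mathbb R^2\times\mathbb C$. In Lemma 2.4, take $\eta=\sqrt\rho$ and

$$Q=\operatorname{diag}(Q_1,\delta),\qquad Q_1=\operatorname{diag}(\delta,2\delta),\qquad\delta=L/4.$$

We choose the orbit first and then construct $A$.

For an integer $\ell\ge2$, put $m=e^{2\pi i/\ell}$, $\gamma=(1-m)/\sigma$ and $b=(1+\delta)/(1+2\delta)$. Note that $b>1/2$ and $\operatorname{Re}\gamma=\sigma|\gamma|^2/2$. For large $\ell$, the equation $\alpha-b\alpha^2=\gamma/2$ has a root $\alpha=\gamma/2+b\gamma^2/4+O(|\gamma|^3)$, and

$$|1-\alpha|^2=1+\tfrac14(1+2b-2\sigma)|\gamma|^2+O(|\gamma|^3).$$

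Fix $\ell$ so large that $|1-\alpha|>1$ and $(1+\delta)|\alpha|<L/6$. Let $\Theta$ multiply the last complex coordinate by $m$. This rotation preserves $C$ and commutes with $Q$.

Let $d$ be a positive multiple of $(1,1)$. The vectors $(I+Q_1)d$ and $Q_1d$ are linearly independent. So there is $g\in\mathbb R^2$, independent of $\|d\|$, with

$$\langle(I+Q_1)d,g\rangle>0>\langle Q_1d,g\rangle. \tag{2.14}$$

For small $\varepsilon>0$, put

$$z_u=(\varepsilon g,\varepsilon^2),\quad z_v=\big(\varepsilon g-\varepsilon^2d,\ \varepsilon^2(1-\alpha)\big),\quad z_q=\big(\varepsilon g,\ \varepsilon^2(1-\gamma)\big).$$

Let $v=(t_v,z_v)$ and $q=(t_q,z_q)$ be the corresponding boundary points of $C$ near $0$, and let $u=(t_q,z_u)$. Since $|1-\gamma|\ge1$, we have $u\in C$. Also $(1-\sigma)u+\sigma q=\Theta u$.

Write $c_v=1+t_v/\eta$ and $c_q=1+t_q/\eta$. We have $v=P_C(u-Mu)$ and $q=P_C(u-2Mv)$ provided that

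$$u-Mu-v=s(c_v/\eta,Qz_v),\qquad u-2Mv-q=2s'(c_q/\eta,Qz_q)$$

with $s,s'\ge0$. The first coordinates determine $s$ and $s'$, and both equal $1+O(\varepsilon^2)$. We define $Az_u$ and $Az_v$ so that the remaining coordinates agree exactly. Using the equation for $\alpha$, we find

$$\begin{aligned}Az_u&=z_u-z_v+Qz_u-sQz_v=\varepsilon^2\big((I+Q_1)d,\ (1+\delta)\alpha\big)+O(\varepsilon^3),\\Az_v&=\tfrac12(z_u-z_q)+Qz_v-s'Qz_q=\varepsilon^2\big(-Q_1d,\ (1+\delta)\alpha(1-\alpha)\big)+O(\varepsilon^3).\end{aligned}$$

Set $A\Theta^jz_u=\Theta^jAz_u$, $A\Theta^jz_v=\Theta^jAz_v$ and $A0=0$.

The last coordinates show that these $2\ell+1$ points are at mutual distance at least $c\varepsilon^2$, with $c>0$ independent of $d$ and $\varepsilon$. The prescribed values differ from those of the linear map $(y,\zeta)\mapsto(0,(1+\delta)\alpha\zeta)$ by at most $(1+2\delta)\|d\|\varepsilon^2+O(\varepsilon^3)$. Choosing first $d$ and then $\varepsilon$ small makes the data $L/6$-Lipschitz. By (2.14), we may also assume that

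$$\langle Az_u,z_u\rangle=\varepsilon^3\langle(I+Q_1)d,g\rangle+O(\varepsilon^4)>0,$$

$$\langle Az_v,z_v\rangle=-\varepsilon^3\langle Q_1d,g\rangle+O(\varepsilon^4)>0.$$

By the theorem of Kirszbraun (1934), a Lipschitz map from a subset of $\mathbb R^4$ into $\mathbb R^4$ extends to $\mathbb R^4$ with the same constant. Let $A_0$ be such an extension of our data. For $z\ne0$, put $\hat z=z/\|z\|$ and

$$Az=\Pi_z(A_0z),\qquad\Pi_z(a)=a+\max\{0,-\langle a,\hat z\rangle\}\hat z.$$

This keeps the prescribed values and gives $\langle Az,z\rangle\ge0$. Each $\Pi_z$ is a projection onto a half-space and hence nonexpansive. For $0<\|z'\|\le\|z\|$ we have $\|\hat z-\hat z'\|\le\|z-z'\|/\|z'\|$, and therefore

$$\|Az-Az'\|\le\|A_0z-A_0z'\|+2\|A_0z'\|\,\|\hat z-\hat z'\|\le\tfrac L2\|z-z'\|.$$

Since $\|Q\|=L/2$, the operator $M$ is $L$-Lipschitz continuous, and Lemma 2.4 applies. Finally, $G\Theta^ju=\Theta^{j+1}u$ for all $j$. □

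**Remark 2.2** We compare these results with earlier work.

1. Algorithm 2.1 and the outline of the proof of Theorem 2.1 come from Tan et al. (2021), whose step size rule builds on Liu and Yang (2020). We add the weak Minty analysis and the sharp condition (2.5). The resulting range $\rho<1/(2L)$ equals that of Pethick et al. (2022) for a different method, and is smaller than that of the double-loop method of Alacaoglu et al. (2024).

2. Moving along a value of the operator at a trial point is the principle of Solodov and Svaiter (1999). Monteiro and Svaiter (2010) showed that Korpelevich's method fits this principle after an enlargement of the operator. By Lemma 2.2, the half-space method needs no enlargement. Theorems 2.4 and 2.5 show that this difference matters as soon as $\rho>0$.

3. The divergence examples of Pethick et al. (2022, Theorem 3.4) are unconstrained and, for a fixed ratio, need $\rho L$ above a positive threshold. The example of Upadhyaya et al. (2025, Example B.2) has a skew operator in place of the normal cone. Our Theorems 2.4 and 2.5 concern variational inequalities with arbitrarily small $\rho L$. The passage from instability to failure almost everywhere adapts an idea used by Lee et al. (2019).

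## 3 Examples

The values in this section are calculated from (2.3), (2.5) and (2.8). Statements about Algorithm 2.1 assume (C1)–(C3).

**Example 3.1** Let $\rho=0$, which includes the Lipschitz pseudomonotone setting of Tan et al. (2021). Then (2.5) is equivalent to $\chi(\sigma/2)>0$, that is,

$$\beta<\frac{2(2-\sigma)}{2\mu+(1-\mu)\sigma(2-\sigma)}.$$

At $\sigma=1$ this is their bound $2/(1+\mu)$, which is therefore sharp by Theorem 2.2. For $\sigma<1$ the range is strictly larger. Their Example 3.2 uses $\mu=0.4$, $\sigma=0.9$ and $\beta=1.5$. This ratio exceeds their bound $1.428\ldots$, but it lies below the exact threshold $1.578\ldots$.

**Example 3.2** Let $\beta=\sigma=1$, $\mu=1/5$ and $\lambda_1=1/(5L)$, with $\phi=0$, $\xi_n=0$ and $\sigma_n=1-\tau_n$. Then the step size is constant and $\kappa=3/4$. Algorithm 2.1 converges from every starting point when $\rho L<1/20$. Replacing $T_n$ by $C$, with no other change, gives the iteration of Theorem 2.4. For every $\rho>0$, it can fail from almost every feasible point.

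**Example 3.3** Let $\beta=2$, $\sigma=\mu=1/2$ and $\lambda=1/(2L)$. Then $\kappa=1-1/\sqrt2$. Algorithm 2.1 converges globally when $\rho L<3/4-1/\sqrt2$. Algorithm 2.2 converges locally to nondegenerate solutions in $S_\rho$ when $\rho L<1/588$, but it can have periodic orbits for every $\rho>0$.

## 4 Conclusions

For Lipschitz weak Minty problems, the two choices of the second projection give different convergence theories. With the half-space, (2.5) is a sharp condition for strong convergence under (C1)–(C3). With the feasible set and constant parameters, global convergence cannot be guaranteed for any $\rho>0$, and $\beta=2$ is the only ratio that admits a local guarantee at all nondegenerate weak Minty solutions.

We have not decided the case of equality in (2.5), and the constant $49$ in (2.8) is not optimized. Our counterexamples also leave open the behaviour of Algorithm 2.2 under the stronger assumption that $M+N_C$ is cohypomonotone.
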